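# Bounded updates generalize in linear dimension exactly when the smoothness class is quasi-analytic

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how smooth a non-convex loss must be for every algorithm with bounded updates to generalize when the number of parameters $d$ is proportional to the number of samples $n$. Suppose the $k$-th derivative of the loss has operator norm at most $M_k$, where $(M_k)$ is log-convex. We prove that the worst-case generalization error vanishes if and only if $\sum_k M_{k-1}/M_k=\infty$, the Denjoy–Carleman condition for quasi-analyticity. For analytic losses the error is $\mathcal O(e^{-c\sqrt{\log d}}\sqrt{d/n})$, with no further restriction on the Hessian trace. When the series converges, normalized gradient descent attains the order $\min\{1,\sqrt{d/n}\}$. When $d$ grows slightly faster than $n$, we also identify the limiting worst-case error as the value of an extremal problem in one variable.

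## 1 Introduction

A learning algorithm sees the empirical risk but is judged by the population risk. The difference between them is the generalization error. For Lipschitz losses on a bounded set of weights it is $\mathcal O(\sqrt{d/n})$, which says nothing when the model grows in proportion to the data.

Fu and Zheng (2023) study this regime for iterative algorithms whose updates have bounded norm. They add Gaussian noise of variance $\sigma^2$ to the last iterate and bound the error by an information term plus the effect $\Delta_\sigma$ of the noise. If the total learning rate and the Hessian trace are bounded, their rate is $n^{-1/3}$ even for $d=\Theta(n)$. For a general smooth loss, however, $\Delta_\sigma$ is only $\mathcal O(d\sigma^2)$, and the corresponding entry of their Table 1 is $\mathcal O(1)$.

This paper asks whether higher derivatives can repair that entry. Earlier results suggest that they cannot. Feldman (2016) constructs smooth losses that overfit in linear dimension, and the bound of Lugosi and Neu (2022) remains of order $\sqrt{d/n}$ even when all derivatives are bounded by the same constant.

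We show that higher derivatives do help, and we locate the threshold. Each Taylor coefficient of the generalization gap concentrates with fewer than $d$ samples. In linear dimension, overfitting must therefore come from a function whose Taylor series vanishes, and the outcome depends on whether the smoothness class contains such a function.

Our contributions are as follows:

- We give a necessary and sufficient condition on the derivative bounds for all bounded-update algorithms to generalize when $cn\le d\le n^{1+o(1)}$.
- We prove explicit $o(\sqrt{d/n})$ bounds for every quasi-analytic class. For every other class, we show that normalized gradient descent attains the classical rate.
- We compute the limiting worst-case error when $d/n\to\infty$ within this range.

## 2 Related works

Two lines of work are closest to ours. The first perturbs the weights. Starting from Xu and Raginsky (2017), Neu et al. (2021), Wang and Mao (2022), Fu and Zheng (2023) and Peng et al. (2026) pay for the perturbation with a flatness term. The PAC-Bayes bounds of Zhang et al. (2024) and Lemire Paquin et al. (2026) likewise involve traces of Hessians or related matrices. Lugosi and Neu (2022) use derivatives of all orders, but each order costs a factor $\sigma\sqrt d$. The second line studies uniform convergence. Shalev-Shwartz et al. (2009) and Feldman (2016) show that its sample complexity is linear in $d$, and Schliserman et al. (2024) obtain lower bounds for gradient methods by encoding the sample in the iterate. Our lower bounds use Feldman's almost orthogonal directions and this encoding idea. **Our work determines which derivative bounds rule out such constructions.**

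The upper bounds draw on two other subjects. From the theory of quasi-analytic functions (Hörmander, 1990, §1.3) we take the propagation argument of Bang (1953). For sums of random tensors of order $k$, Bandeira et al. (2025) and Aden-Ali (2025) obtain a Euclidean type-2 constant of order $d^{1/2-1/(2k)}$, up to logarithms. That would suffice for our qualitative statements. We prove the smaller exponent $1/2-1/(2\lceil k/2\rceil)$, using the tensor-power lift that Kerenidis and de Wolf (2004) and Briët and Gopi (2020) apply to codes and hypergraphs, together with a trace argument of Oliveira (2010).

## 3 Preliminary

Let $S_n=(z_1,\dots,z_n)\sim\mu^{\otimes n}$, and let $f(w,z)$ be a loss with $w\in\mathbb R^d$. Write
$$F_\mu(w)=\mathbb E_{z\sim\mu}f(w,z),\qquad F_{S_n}(w)=\frac1n\sum_{i=1}^nf(w,z_i),\qquad G=F_{S_n}-F_\mu .$$
An iterative algorithm computes $W_t=W_{t-1}+\eta_tu_t$ for $t\le T$, and its generalization error is $\mathrm{gen}=\mathbb E\,G(W_T)$. It has *bounded updates with budget $\rho$* if $\|u_t\|\le L$ for all $t$ and $L\sum_t\eta_t\le\rho$. A fixed budget corresponds to the setting $T\eta=\Theta(1)$ of Fu and Zheng. *Normalized gradient descent* takes $u_t=-\nabla F_{S_n}(W_{t-1})/\|\nabla F_{S_n}(W_{t-1})\|$, so $L=1$.

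The initialization is independent of the data. We condition on it and translate, so that $W_0=0$ and all iterates lie in $B=\{\|w\|\le\rho\}$.

For a $k$-linear form $A$, let $\|A\|$ be the supremum of $|A[x_1,\dots,x_k]|$ over unit vectors, and write $A[x^k]=A[x,\dots,x]$. Let $M=(M_k)_{k\ge0}$ be positive and log-convex, meaning that
$$q_k=M_{k-1}/M_k$$
is non-increasing in $k\ge 1$. We call $M$ *quasi-analytic* if $\sum_kq_k=\infty$.

**Assumption 3.1.** For every $z$, the function $f(\cdot,z)$ is $C^\infty$ on $B$, and $\|D^kf(w,z)\|\le M_k$ for all $w\in B$ and $k\ge0$.

Adding $M_0$ makes such a loss nonnegative without changing $G$. Let $\mathcal G_M(d,n)$ be the supremum of $|\mathrm{gen}|$ over all data distributions, all losses satisfying Assumption 3.1, and all algorithms with budget $\rho$. Unless stated otherwise, $M$ and $\rho$ are fixed, and $C$ denotes an absolute constant.

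## 4 Generalization bound

We first control the Taylor coefficients of $G$ at the initialization. We then extend this control to the whole ball, and finally prove the converse.

### 4.1 Concentration of the Taylor coefficients

**Theorem 4.1.** *Let $A_1,\dots,A_n$ be symmetric $k$-linear forms on $\mathbb R^d$, with $k\ge1$, and let $\varepsilon_i$ be independent uniform signs. Then*
$$\mathbb E\sup_{\|x\|=1}\Big|\sum_i\varepsilon_iA_i[x^k]\Big|\le Ck^2\sqrt{d^{\,1-1/\lceil k/2\rceil}\log(ed)\sum_i\|A_i\|^2}.$$

The proof is in Appendix A. For $k=2$ this is the usual $\sqrt{\log d}$ bound for matrices. For every fixed $k$ it saves a power of $d$ over a covering argument.

### 4.2 Generalization bounds for bounded updates

Since $|\mathrm{gen}|\le\mathbb E\sup_B|G|$, the next theorem applies to every algorithm with budget $\rho$.

**Theorem 4.2.** *Under Assumption 3.1, the following bounds hold.*

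*(a) If $0\le J<K$ and $q_{J+1}+\dots+q_K\ge e\rho$, then*
$$\mathbb E\sup_B|G|\le M_0e^{-J}\left(2+Ce^K\sqrt{\frac{d^{\,1-2/(K+1)}\log(ed)}{n}}\right).$$

*(b) Let $K=\lfloor\sqrt{\log d}\rfloor$. Let $J(d)$ be the largest $J\ge0$ with $q_{J+2}+\dots+q_{K+1}\ge2e\rho$, or $0$ if there is none. Then, for every $n$,*
$$\mathbb E\sup_B|G|\le C(M_0+\rho M_1)\,e^{-J(d)}\sqrt{\frac dn}.$$
*If $M$ is quasi-analytic, then $J(d)\to\infty$ as $d\to\infty$.*

**Proof sketch.** The full proof is in Appendix B. **Step 1.** Theorem 4.1 shows that the first $K$ derivatives of $G$ are small at the origin, in all directions at once. **Step 2.** If the first $m$ derivatives are small on a ball, then the first $m-1$ remain small after the radius grows by $q_m/e$, at the cost of a factor $e$. **Step 3.** The hypothesis on $\sum q_m$ ensures that we reach radius $\rho$ by the time $m=J$.

**Technique novelty.** No noise is added to the weights, so there is no term $\Delta_\sigma$. The saving in dimension is obtained at a single data-independent point and is then carried deterministically to the rest of the ball.

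### 4.3 Lower bounds and the limiting error

**Theorem 4.3.** *Suppose $\sum_kq_k<\infty$. There is $c=c(M,\rho)>0$ such that, for all $d\ge3$, $n\ge1$ and $T\ge2$, normalized gradient descent with $\eta_t=\rho/T$ has*
$$|\mathrm{gen}|\ge c\min\{1,\sqrt{d/n}\}$$
*on some problem satisfying Assumption 3.1.*

The proof is in Appendix C. The bound matches Theorem 4.2(b) and the trivial bound $2M_0$. Together, the two theorems answer our question.

**Corollary 4.4.** *Let $cn\le d\le n^{1+o(1)}$ for some $c>0$. Then*
$$\mathcal G_M(d,n)\to0\quad\Longleftrightarrow\quad\sum_{k\ge1}\frac{M_{k-1}}{M_k}=\infty .$$
*Moreover, if the series diverges, then for every $\epsilon>0$ there are $c_\epsilon,C_\epsilon>0$ such that $\mathcal G_M(d,n)\le\epsilon$ for all $d$ and all $n\ge C_\epsilon d^{1-c_\epsilon}$.*

*Proof.* If the series converges, apply Theorem 4.3. Otherwise, choose $J$ with $3M_0e^{-J}\le\epsilon$, choose $K$ as in Theorem 4.2(a), and take $c_\epsilon=1/(K+1)$. ∎

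The error that survives in the convergent case can be computed. Define
$$\Gamma=\max\big\{\phi(\rho):\ \phi\in C^\infty[0,\rho],\ \ \phi^{(k)}(0)=0\ \text{ and }\ |\phi^{(k)}|\le M_k\ \text{ for all }k\ge0\big\}.$$
The maximum exists by the Arzelà–Ascoli theorem.

**Theorem 4.5.** *If $d\le n^{1+o(1)}$, then $\limsup_n\mathcal G_M(d,n)\le2\Gamma$. If also $d/n\to\infty$ and $M_1\ge\rho M_2$, then*
$$\lim_{n\to\infty}\mathcal G_M(d,n)=2\Gamma .$$
*The limit is unchanged if the algorithms are restricted to two steps of normalized gradient descent.*

The proof is in Appendix D. The condition $M_1\ge\rho M_2$ means that, for functions vanishing to first order at the origin, the Hessian bound already implies the bounds of orders $0$ and $1$.

**Remark 4.6.** Corollary 4.4 also holds within convex losses. Adding $\frac{M_2}2\|w\|^2$ makes any admissible loss convex without changing $G$. Rescaling by a constant restores Assumption 3.1, and we keep the original sequence of iterates.

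## 5 Analysis

### 5.1 Rates for standard smoothness classes

Comparing the sum in Theorem 4.2(b) with an integral gives the first three rows of Table 1. Here $\alpha=e^{-2e\rho/R}$ and $\alpha'=e^{-2e\rho}/2$. The last two rows follow from Theorem 4.3.

**Table 1.** Worst-case generalization error under a fixed budget.

| Class | $q_k$ | $J(d)$ is at least | Error for $d=\Theta(n)$ |
|---|---|---|---|
| $M_k=M_0R^{-k}$ | $R$ | $\sqrt{\log d}-2e\rho/R-2$ | $\mathcal O(e^{-\sqrt{\log n}})$ |
| Analytic, $M_k=M_0\,k!\,R^{-k}$ | $R/k$ | $\alpha\sqrt{\log d}-3$ | $\mathcal O(e^{-\alpha\sqrt{\log n}})$ |
| Denjoy | $1/(k\log(k+1))$ | $(\log d)^{\alpha'}-4$ | $\mathcal O(e^{-(\log n)^{\alpha'}})$ |
| Just past the threshold | $1/(k\log^2(k+1))$ | – | $\Theta(1)$ |
| Gevrey, $a>1$ | $k^{-a}$ | – | $\Theta(1)$ |

### 5.2 Compared with Fu and Zheng (2023) and Lugosi and Neu (2022)

Every class in Table 1 allows a Hessian trace of order $d$. The worst-case bound of Fu and Zheng is then of order $(d/n)^{1/3}$. The last two rows show that their $\mathcal O(1)$ entry cannot be improved for general smooth losses, while the first three rows replace it by a vanishing bound. The first row contains the losses whose derivatives share a common bound. For these we improve the $\sqrt{d/n}$ of Lugosi and Neu by a factor $e^{-\sqrt{\log d}}$ at every sample size.

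Our bounds also have a version in terms of the update variance $\mathbb V=\mathbb E\|W_T-\mathbb E[W_T\mid W_0]\|^2$ used by Fu and Zheng. Suppose the derivative bounds hold on all of $\mathbb R^d$, and center $B$ at $\mathbb E[W_T\mid W_0]$. For every $\rho$, Chebyshev's inequality gives
$$|\mathrm{gen}|\le\mathbb E\sup_B|G|+2M_0\mathbb V/\rho^2 .$$
Thus $\mathbb V=\mathcal O(1)$ suffices for generalization when $M$ is quasi-analytic and $d\le n^{1+o(1)}$.

### 5.3 The learning rate $\eta_t=c/t$

Fu and Zheng also consider $\eta_t=c/t$ with $T=\mathcal O(n)$, which changes their bounds only by a logarithm. For $T=n$ the budget is about $cL\log n$, and this can remove the benefit of analyticity entirely.

**Proposition 5.1.** *Let $M_k=k!\,R^{-k}$ and $n\le d=\mathcal O(n)$, and let $\rho$ depend on $n$. If $\rho\le\frac R{12}\log\log n$, then $\mathcal G_M(d,n)\to0$. If $\rho\ge4R\log(6n)$, then $\liminf_n\mathcal G_M(d,n)>0$.*

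### 5.4 Larger dimensions

Let $\tau_k(d,n)$ be the supremum of $\mathbb E\sup_{\|x\|=1}|\frac1n\sum_i(A_i-\mathbb EA_i)[x^k]|$ over i.i.d. symmetric $k$-linear forms with $\|A_i\|\le1$.

**Proposition 5.2.** *Let $M$ be quasi-analytic and let $d=d(n)$ be arbitrary. Then $\mathcal G_M(d,n)\to0$ if and only if $\tau_k(d,n)\to0$ for every $k\ge1$.*

All quasi-analytic classes therefore tolerate exactly the same amount of overparameterization. Some restriction on $d$ is necessary, since random diagonal sign matrices give $\tau_2(2^n,n)\ge1-1/e$. Both propositions are proved in Appendix E.

## 6 Connection to practice

Assumption 3.1 uses operator norms, so its constants need not grow with the model. Consider
$$h_0=x,\qquad h_l=\tanh(A_l(w)h_{l-1}),\qquad f=\|h_H-y\|^2,\qquad \|x\|,\|y\|\le1 .$$
Suppose each matrix $A_l$ is affine in $w$, with $\|A_l(0)\|\le\lambda$ and $\|A_l(w)-A_l(0)\|\le\|w\|$. This allows weight sharing.

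On the strip $|\operatorname{Im}\zeta|\le\pi/4$ we have $|\tanh'\zeta|\le2$. By induction on the layers, moving $w\in B$ by a small complex multiple $\zeta$ of a real unit vector changes every pre-activation vector by at most $C'|\zeta|$, where $C'$ depends only on $H,\lambda,\rho$. The loss is therefore holomorphic and bounded on a disc $|\zeta|\le R$. Cauchy's estimate bounds its directional derivatives by $M_0k!R^{-k}$, and symmetric forms satisfy $\|A\|=\sup_{\|x\|=1}|A[x^k]|$ (Banach, 1938). These networks belong to the second row of Table 1, with $M_0$ and $R$ independent of the widths.

## 7 Future work

By Proposition 5.2, extending Corollary 4.4 to polynomial dimension is purely a question about $\tau_k$. A bound $\tau_k\le C^kd^{1/2-c}/\sqrt n$, with $c>0$ independent of $k$, would also give polynomial rates for analytic losses through Lemma B.1.

## 8 Limitation

The threshold and the limit in Theorem 4.5 are exact, but we do not show that the rates in the first three rows of Table 1 are optimal. They decay too slowly to explain observed scaling laws. For a fixed ratio $d/n$ and a convergent series, we determine the error only up to constants. Finally, coordinatewise methods such as Adam can have $L$ of order $\sqrt d$, so they need update clipping or a smaller learning rate to meet a fixed budget.

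## 9 Conclusion

In linear dimension, derivative bounds make all bounded-update algorithms generalize precisely when they define a quasi-analytic class. In such a class, a fixed accuracy needs only $\mathcal O(d^{1-c})$ samples. In every other class, even normalized gradient descent can need order $d$.

## A Proof of Theorem 4.1

For a process $(Y_x)$ with the same law as $(-Y_x)$, and any fixed $x_0$,
$$\mathbb E\sup_x|Y_x|\le2\,\mathbb E\sup_xY_x+\mathbb E|Y_{x_0}|.\tag{1}$$
This follows from $\sup|Y_x|\le\sup(Y_x-Y_{x_0})+\sup(Y_{x_0}-Y_x)+|Y_{x_0}|$. Put $\Sigma=\sum_i\|A_i\|^2$. For our process, the last term of (1) is at most $\sqrt\Sigma$.

**Lifting to matrices.** First let $k=2s$, and set $\ell=\lceil s\,d^{1-1/s}\rceil$. Index the factors of $(\mathbb R^d)^{\otimes s\ell}$ by $[s]\times[\ell]$. Regard $A_i$ as a symmetric matrix on $(\mathbb R^d)^{\otimes s}$. For $a\in[\ell]^s$, let $A_i^{(a)}$ act as $A_i$ on the factors $(1,a_1),\dots,(s,a_s)$ and as the identity on the others. Define
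$$X_i=\ell^{-s}\sum_{a\in[\ell]^s}A_i^{(a)},\qquad\psi_x=x^{\otimes s\ell}.$$
For a unit vector $x$, we have $\|\psi_x\|=1$ and $\langle\psi_x,X_i\psi_x\rangle=A_i[x^k]$.

If $a$ and $a'$ agree in exactly $j$ places, contracting the unshared factors with $x$ gives
$$\langle A_i^{(a)}\psi_x,A_i^{(a')}\psi_x\rangle=\|A_i[x^{k-j},\,\cdot\,]\|_F^2 .$$
For $j=0$ this is at most $\|A_i\|^2$. For $j\ge1$ it is at most $d^{j-1}\|A_i\|^2$, because fixing basis vectors in $j-1$ free slots leaves a linear form of norm at most $\|A_i\|$. The fraction of pairs $(a,a')$ agreeing in $j$ places is at most $\binom sj\ell^{-j}$. Hence
$$\frac{\|X_i\psi_x\|^2}{\|A_i\|^2}\le1+\sum_{j=1}^s\binom sj\frac{d^{j-1}}{\ell^j}\le1+\sum_{j=1}^s\frac{d^{j/s-1}}{j!}\le e,\tag{2}$$
where we have discarded any $A_i$ that is zero.

**Trace bound.** Let $\theta>0$ and $Y=\sum_i(\theta\varepsilon_iX_i-\theta^2X_i^2/2)$. For symmetric matrices $H,X$, the Golden–Thompson inequality $\operatorname{Tr}e^{H+H'}\le\operatorname{Tr}(e^He^{H'})$ gives
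$$\mathbb E_\varepsilon\operatorname{Tr}e^{H+\theta\varepsilon X-\theta^2X^2/2}\le\operatorname{Tr}\big(e^H\cosh(\theta X)e^{-\theta^2X^2/2}\big)\le\operatorname{Tr}e^H .$$
Applying this $n$ times yields $\mathbb E\operatorname{Tr}e^Y\le d^{s\ell}$. By Jensen's inequality, $\mathbb E\lambda_{\max}(Y)\le s\ell\log d$. Testing $Y$ on $\psi_x$ and using (2), we obtain
$$\mathbb E\sup_{\|x\|=1}\sum_i\varepsilon_iA_i[x^k]\le\inf_{\theta>0}\Big(\frac{s\ell\log d}\theta+\frac{e\theta\Sigma}2\Big)\le2s\sqrt{e\,d^{1-1/s}\,\Sigma\log d}.$$
With (1), this proves the even case with $Ck$ in place of $Ck^2$.

**Odd order.** Let $k$ be odd. On $\mathbb R^{d+1}$, let $\tilde A_i$ be the symmetrization of the product of $A_i$ with the last coordinate. It has order $k+1$, and $\|\tilde A_i\|\le\|A_i\|$. For the unit vector $y=(\sqrt k\,x,1)/\sqrt{k+1}$,
$$\tilde A_i[y^{k+1}]=\gamma_kA_i[x^k],\qquad\gamma_k=\frac{(1+1/k)^{-k/2}}{\sqrt{k+1}}\ge\frac1{\sqrt{e(k+1)}}.$$
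The even case applied to the $\tilde A_i$ finishes the proof. ∎

## B Proof of Theorem 4.2

For $0\le r\le\rho$, define
$$a_k(r)=\mathbb E\sup_{\|x\|=1,\ 0\le t\le r}\big|D^kG(tx)[x^k]\big| .$$
Our target is $a_0(\rho)$, and Assumption 3.1 gives $a_k(\rho)\le2M_k$.

Symmetrization and Theorem 4.1 give
$$a_k(0)\le C(k+1)^2M_k\,d^{-1/(k+2)}\sqrt{d\log(ed)/n}.\tag{3}$$
This also holds for $k=0$, since $a_0(0)\le M_0/\sqrt n$.

The map $(t/\rho,x)\mapsto D^kf(tx,z)[x^k]$ is bounded by $M_k$ and is $(kM_k+2\rho M_{k+1})$-Lipschitz. Its domain lies in a ball of radius $\sqrt2$ in $\mathbb R^{d+1}$. Symmetrization and Dudley's entropy integral therefore give
$$a_k(\rho)\le C\big((k+1)M_k+\rho M_{k+1}\big)\sqrt{d/n}\le C(q_1+\rho)\,2^kM_{k+1}\sqrt{d/n},\tag{4}$$
where we used $M_k\le q_1M_{k+1}$.

The following lemma is Bang's argument, applied to expected suprema.

**Lemma B.1.** *Let $(P_k)$ be positive and log-convex, and let $0\le J<K$ and $\Lambda>0$. Suppose that*
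$$a_k(\rho)\le\Lambda P_k\quad\text{and}\quad a_k(0)\le\Lambda P_ke^{k-K}\qquad\text{for all }k\le K .$$
*If $\sum_{m=J+1}^KP_{m-1}/P_m\ge e\rho$, then $a_0(\rho)\le\Lambda P_0e^{-J}$.*

*Proof.* Set $h_m=P_{m-1}/(eP_m)$, $r_K=0$ and $r_{m-1}=\min\{\rho,r_m+h_m\}$, so that $r_J=\rho$. We show by downward induction on $m$ that
$$a_k(r_m)\le\Lambda P_ke^{k-m}\qquad\text{for all }k\le m .$$
The case $m=K$ is assumed. For $k<m$ and $t\le r_{m-1}$, apply Taylor's formula along each ray, centered at $\min\{t,r_m\}$. Taking suprema and expectations gives
$$a_k(r_{m-1})\le\sum_{j<m-k}a_{k+j}(r_m)\frac{h_m^j}{j!}+a_m(\rho)\frac{h_m^{m-k}}{(m-k)!}\le\Lambda e^{k-m}\sum_{j=0}^{m-k}P_{k+j}\frac{(eh_m)^j}{j!}.$$
By log-convexity, $P_{k+j}(eh_m)^j\le P_k$ whenever $k+j\le m$. The right side is thus at most $\Lambda P_ke^{k-m+1}$, which completes the induction. Take $m=J$ and $k=0$. ∎

**Proof of (a).** Apply the lemma with $P=M$ and
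$$\Lambda=2+\max_{k<K}e^{K-k}a_k(0)/M_k .\tag{5}$$
Since $(k+1)^2e^{-k}$ is bounded, (3) gives $\Lambda\le2+Ce^K\sqrt{d^{1-2/(K+1)}\log(ed)/n}$.

**Proof of (b).** If $J(d)=0$, use (4) with $k=0$. Otherwise take $P_k=2^kM_{k+1}$ and $\Lambda=C_1(q_1+\rho)\sqrt{d/n}$, with $C_1$ a large absolute constant. The first hypothesis of the lemma is (4).

For the second, note that $k+\frac{\log d}{k+2}\ge2\sqrt{\log d}-2$. Therefore
$$e^{K-k}d^{-1/(k+2)}\sqrt{\log(ed)}\le e^2\sqrt{1+\log d}\;e^{-\sqrt{\log d}}\le e^2 .$$
Together with (3), $(k+1)^2\le3\cdot2^k$ and $M_k\le q_1M_{k+1}$, this gives $a_k(0)\le\Lambda P_ke^{k-K}$.

Finally, $P_{m-1}/P_m=q_{m+1}/2$, so the lemma applies with $J=J(d)$. It yields the claim, because $\Lambda P_0=C_1(M_0+\rho M_1)\sqrt{d/n}$. ∎

## C Proof of Theorem 4.3

The first lemma is the classical construction by infinite convolution (compare Hörmander, 1990, §1.3).

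**Lemma C.1.** *Suppose $\sum_kq_k<\infty$. For every $d$ and $r>0$, there are a constant $C_*$ and a symmetric probability density $\nu$ on $\mathbb R^d$, supported in the ball of radius $r$, such that $\|D^k(g*\nu)\|\le C_*\|g\|_\infty M_k$ for all bounded measurable $g$ and all $k\ge0$.*

*Proof.* Let $\nu$ be the density of $\sum_{j\ge1}b_j\xi_j$, with the $\xi_j$ independent and uniform on the unit ball. Take $b_j=dq_j$ for all large $j$, and choose the finitely many remaining $b_j>0$ so that $\sum_jb_j\le r$. A unit directional derivative of the density of $b_j\xi_j$ is a signed measure of total variation at most $d/b_j$. Placing one derivative on each of the first $k$ factors gives the bound $\|g\|_\infty\prod_{j\le k}(d/b_j)$. Since $\prod_{j\le k}q_j^{-1}=M_k/M_0$, the claim follows. ∎

Two independent uniform unit vectors in $\mathbb R^D$ satisfy $\mathbb P(|\langle v,v'\rangle|>\theta)\le2e^{-D\theta^2/2}$. By a union bound, there is a set $\mathcal C$ of
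$$N=\lfloor e^{D\theta^2/4}\rfloor\ \text{ unit vectors with }\ |\langle v,v'\rangle|\le\theta\ \text{ for }v\ne v'.\tag{6}$$
Our data space will be $\mathcal Z=\{\pm1\}^{\mathcal C}$. For a function $\phi$ of one variable, put
$$\Phi(w,z)=\sum_{v\in\mathcal C}z_v\,\phi(\langle v,w\rangle),\qquad\bar z_v=\frac1n\sum_{i=1}^n(z_i)_v .$$
Write $\Phi_{S_n}$ and $\Phi_\mu$ for the empirical and population risks of $\Phi$.

In the next two lemmas, $\delta\in(0,1/4]$ and $\theta=\delta^3/2$. The set $\mathcal C$ lies in the first $D=d-2$ coordinates, and $\phi\in C^\infty[-\rho,\rho]$ vanishes on $[-\delta\rho,\delta\rho]$.

**Lemma C.2.** *On $B$, we have $\|D^k\Phi\|\le2\delta^{-2}\|\phi^{(k)}\|_\infty$ for all $k$, and $\|D^k\Phi\|\le(1+\delta)\|\phi^{(k)}\|_\infty$ for $k\ge2$. Near the segment $\{tv:|t|\le\rho\}$, only the term indexed by $v$ is nonzero.*

*Proof.* Call $v$ active at $w$ if $|\langle v,w\rangle|>\delta\rho$. Only active vectors contribute to the derivatives at $w$. If $m$ vectors are active, summing them with suitable signs gives $m\delta\le\sqrt{m+m^2\theta}$. Hence $m\le2/\delta^2$, which proves the first bound.

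The Gram matrix of the active vectors has norm at most $1+m\theta\le1+\delta$. For unit vectors $x_1,\dots,x_k$ with $k\ge2$, the Cauchy–Schwarz inequality then gives
$$\sum_{v\text{ active}}\prod_{j\le k}|\langle v,x_j\rangle|\le\sum_{v\text{ active}}|\langle v,x_1\rangle\langle v,x_2\rangle|\le1+\delta .$$
This proves the second bound. The last claim holds because $\theta<\delta$. ∎

The next lemma steers normalized gradient descent along a chosen segment.

**Lemma C.3.** *Suppose $\sum_kq_k<\infty$ and $\Phi$ satisfies Assumption 3.1 with bounds $(1-\delta)M_k$. Let $T\ge2$, let the $\eta_t>0$ sum to at most $\rho$, and put $s_t=\eta_2+\dots+\eta_t$, with $s_1=0$. Let $v(S_n)\in\pm\mathcal C$ depend only on the multiset $S_n$. Suppose that $\nabla\Phi_{S_n}(s_tv(S_n))$ is a non-positive multiple of $v(S_n)$ for $1\le t<T$.*

*Then there is a loss satisfying Assumption 3.1 for which normalized gradient descent gives, for every $S_n$,*
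$$G(W_T)=(\Phi_{S_n}-\Phi_\mu)(s_Tv(S_n)).$$

*Proof.* Enumerate $\mathcal Z$, and let $\kappa(z)=(n+1)^j$ for its $j$-th element. The sample mean $\bar\kappa$ determines the multiset $S_n$. Define
$$p_t(S_n)=\eta_1\frac{(0,\dots,0,1,\bar\kappa)}{\sqrt{1+\bar\kappa^2}}+s_tv(S_n),\qquad1\le t\le T .$$
These finitely many points are nonzero, and they are distinct for distinct pairs of a time and a multiset. Choose $r<\eta_1/3$ so that the balls of radius $2r$ around these points and around $0$ are disjoint.

Set $g(w,z)=-w_{d-1}-\kappa(z)w_d$ on the ball around $0$. Set $g(w,z)=-\langle v(S_n),w\rangle$ on the ball around $p_t(S_n)$, and set $g=0$ elsewhere. Take $\nu$ from Lemma C.1, and let $f=\Phi+\lambda\,g*\nu$. For small $\lambda>0$, this loss satisfies Assumption 3.1. By the symmetry of $\nu$, we have $g*\nu=g$ on the concentric balls of radius $r$.

Since $\Phi$ vanishes near $0$, the first step leads to $p_1(S_n)$. Since $\Phi$ ignores the last two coordinates, the empirical gradient of $f$ at $p_t(S_n)$ is a strictly negative multiple of $v(S_n)$ for $t<T$. Thus $W_t=p_t(S_n)$ for all $t\ge 1$. Finally, $\|W_T\|>3r$, so $(g*\nu)(W_T,z)$ does not depend on $z$ and cancels in $G$. ∎

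**Lemma C.4.** *If $\mu$ is uniform on $\mathcal Z$ and $b=\min\{n,1+\lfloor\log_2N\rfloor\}$, then $\mathbb E\max_v|\bar z_v|\ge\frac14\sqrt{b/n}$.*

*Proof.* Split the sample into $b$ blocks, each of size at least $n/(2b)$. For each $v$, consider the $b$ block sums, and give any zero sum a random sign. The signs are independent, uniform and independent of the absolute values. Since $2^{b-1}\le N$, with probability at least $1-1/e$ some $v$ has all $b$ signs equal. For the first such $v$, each block sum has expected absolute value at least $\sqrt{n/(4b)}$ by Khintchine's inequality. Hence $\mathbb E\max_v|\bar z_v|\ge\frac12(1-1/e)\sqrt{b/n}$. ∎

**Proof of Theorem 4.3.** Take $\delta=1/8$, and let $\mu$ be uniform. Apply Lemma C.1 in dimension one with $r=\rho/8$, and let
$$\phi=c_0\,\big(\operatorname{sign}(t)\mathbf 1\{|t|\ge\rho/4\}\big)*\nu .$$
This function is odd and non-decreasing. It vanishes on $[-\rho/8,\rho/8]$ and equals $c_0$ on $[\rho/2,\rho]$. By Lemma C.2, we can choose $c_0=c_0(M,\rho)>0$ so that $\Phi$ has derivative bounds $(1-\delta)M_k$.

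Let $v^*$ maximize $|\bar z_v|$, with ties broken in a fixed order. Put $v(S_n)=-v^*$ if $\bar z_{v^*}\ge0$, and $v(S_n)=v^*$ otherwise. Near the corresponding segment,
$$\Phi_{S_n}(w)=-|\bar z_{v^*}|\,\phi(\langle v(S_n),w\rangle),$$
so Lemma C.3 applies. Since $\Phi_\mu=0$ and $s_T\ge\rho/2$, we get $|\mathrm{gen}|=c_0\,\mathbb E\max_v|\bar z_v|$. By (6), $1+\lfloor\log_2N\rfloor\ge\theta^2(d-2)/4\ge\theta^2d/12$. Lemma C.4 completes the proof. ∎

## D Proof of Theorem 4.5

**Upper bound.** Fix $\epsilon>0$. We claim that there is $K$ with the following property. If $|\phi^{(k)}|\le M_k$ on $[0,\rho]$ for all $k$, and $|\phi^{(k)}(0)|\le1/K$ for $k\le K$, then $\sup|\phi|\le\Gamma+\epsilon$.

Otherwise, a subsequence of counterexamples converges in $C^\infty$ to a function $\phi$ whose derivatives all vanish at $0$ and which has $|\phi(t_0)|\ge\Gamma+\epsilon$ for some $t_0$. Extend $\phi$ by zero to the left. Then one of the functions $\pm\phi(t-\rho+t_0)$ contradicts the definition of $\Gamma$.

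Apply the claim to $t\mapsto G(tx)/2$ for every unit vector $x$. Markov's inequality gives
$$\mathbb E\sup_B|G|\le2(\Gamma+\epsilon)+M_0K\sum_{k\le K}a_k(0).$$
When $d\le n^{1+o(1)}$, (3) shows that the sum tends to zero uniformly over all problems.

**Lower bound.** We may assume $\Gamma>0$. Let $\phi_*$ be a maximizer, extended by zero to the left. The proof of Lemma B.1 applies equally to $a_k(r)=\sup_{[0,r]}|\phi_*^{(k)}|$. If $\sum_kq_k$ diverged, it would give $\phi_*=0$. Hence $\sum_kq_k<\infty$.

Fix $\delta\in(0,1/4]$, and use the construction of Appendix C with $\phi(t)=(1-2\delta)\phi_*(t-\delta\rho)$. Lemma C.2 gives $\|D^k\Phi\|\le(1-\delta)M_k$ for $k\ge2$. Since $\Phi$ vanishes near $0$ and $\rho\le q_2\le q_1$, integration along rays gives the same bound for $k=1$ and then for $k=0$.

Let the coordinates of $z$ be independent, with $\mathbb P(z_v=-1)=\delta$, and let $v(S_n)$ minimize $\bar z_v$. Since $d/n\to\infty$, (6) gives $N\delta^n\to\infty$. Thus $\min_v\bar z_v=-1$ with probability at least $1-e^{-N\delta^n}\to1$.

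Apply Lemma C.3 with $T=2$, $\eta_1=\delta\rho$ and $\eta_2=(1-\delta)\rho$. Its gradient condition holds because $\nabla\Phi_{S_n}(0)=0$. Since $\mathbb Ez_v=1-2\delta$, we obtain
$$|\mathrm{gen}|\longrightarrow(2-2\delta)(1-2\delta)\,\big|\phi_*((1-2\delta)\rho)\big| .$$
As $\delta\to0$, the right side tends to $2\Gamma$. ∎

## E Proof of Propositions 5.1 and 5.2

**Proposition 5.1.** By Theorem 4.2(b) and Table 1,
$$\mathcal G_M(d,n)\le C(1+\rho/R)\exp\big(-e^{-2e\rho/R}\sqrt{\log d}\big)\sqrt{d/n}.$$
If $\rho\le\frac R{12}\log\log n$, then $e^{-2e\rho/R}\ge(\log n)^{-e/6}$. Since $e/6<1/2$, the bound tends to zero.

For the second claim, take $\mathcal C$ from (6) with $D=n$ and $\theta=1/8$. Let $\mu$ be uniform, and let $\phi(t)=\exp(-e^{(\rho-t)/R})$. For real $t$ and complex $\zeta$ with $|\zeta-t|\le R$,
$$\operatorname{Re}e^{(\rho-\zeta)/R}\ge e^{-1}\cos(1)\,e^{(\rho-t)/R}\ge\tfrac16e^{(\rho-t)/R}.$$
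Cauchy's estimate gives $|\phi^{(k)}(t)|\le M_k\exp(-\frac16e^{(\rho-t)/R})$. This is at most $M_k$ everywhere, and at most $M_ke^{-n}$ when $t\le3\rho/4$.

Distinct $v,v'\in\mathcal C$ satisfy $\|v+v'\|\le3/2$. Hence, for each $w\in B$, at most one $v$ has $\langle v,w\rangle>3\rho/4$. Since $Ne^{-n}\le1$, the loss $f=\Phi/2$ satisfies Assumption 3.1. Moreover,
$$\big|G(\rho v)-\bar z_v/(2e)\big|\le Ne^{-n}\to0 .$$
Consider the algorithm that walks straight to $\rho v$ for the $v$ minimizing $\bar z_v$. By Lemma C.4 and (1), its generalization error is bounded away from zero. ∎

**Proposition 5.2.** Suppose every $\tau_k$ tends to zero. Fix $J$, and choose $K$ as in Theorem 4.2(a). We have $a_k(0)\le M_k\tau_k$ for $k\ge1$ and $a_0(0)\le M_0/\sqrt n$, so the quantity (5) tends to $2$. Lemma B.1 gives $\limsup\mathcal G_M\le2M_0e^{-J}$, and $J$ is arbitrary.

Conversely, fix $k\ge1$. For some $c=c(k,M,\rho)>0$, every loss $f(w,z)=cA(z)[w^k]$ with $A(z)$ symmetric and $\|A(z)\|\le1$ satisfies Assumption 3.1. Consider the two algorithms that move to a maximizer and to a minimizer of $G$ on $B$. Since $G(0)=0$, their absolute generalization errors sum to at least $\mathbb E\sup_B|G|$. Therefore $\mathcal G_M(d,n)\ge\frac12c\rho^k\tau_k(d,n)$. ∎
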